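# REFERENCE-CENTERED DECODER BOUNDS FROM ONE GREEDY CODE: A SHORT PROOF WITH SMALLER CONSTANTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the reference-centered entropy and generalization theorem for pre-normalized decoders of Anonymous (2027, Theorem 2.4), with the same class and the same coefficients. Its central step is to cover a mixed-norm ball of matrices uniformly over the sample. The existing argument builds a probabilistic net of column norms and then, for each point of that net, covers every column at a separately allocated accuracy. We replace this construction by one deterministic rule: a perceptron with steps $\sqrt1,\sqrt3,\sqrt5,\dots$. Because the first $m$ odd numbers sum to $m^2$, a column of norm $r$ takes at most $r$ steps and ends with squared error at most $2r$. Summing these two bounds over columns gives the matrix cover. The entropy constant falls from $1024$ to $32$. The only learning-theoretic results used without proof are Massart's lemma and the textbook Rademacher risk bound.

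## 1 INTRODUCTION

Norm-based covering proofs for deep networks approximate one weight matrix at a time and carry the errors to the output (Bartlett et al., 2017). For attention, the approximation is required at every token simultaneously (Edelman et al., 2022). Anonymous (2027), hereafter *the source*, carries out this program with explicit constants for decoders with grouped-query attention, rotary maps, RMS normalization, and SwiGLU.

The covering difficulty is that the hypothesis bounds only the sum of a matrix's column norms. Long and short columns need different accuracies, and the cover must be built without knowing which columns are long. The established remedy is to enumerate approximate profiles of column norms first. We ask: *can one rule, which is never told the norm of a column, reach the right accuracy for every column?* A perceptron with growing steps does so.

The paper makes three contributions:

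1. In Section 2.2, we prove the mixed-norm cover directly. The proof needs no net of column norms, Maurey sampling, replacement of column radii, or allocation of accuracy among columns. It also covers the readout.
2. In Sections 2.3 and 2.4, we combine this cover with a direct comparison of two networks and obtain the full theorem with smaller constants.
3. In Section 3, we recover the source's companion vacuity threshold from $x\ge1+\log x$.

### 1.1 Related literature

Covering linear functions by recording the updates of an online learner is due to Zhang (2002). The decrease of a squared distance is the classical perceptron argument (cf. Novikoff, 1962). The source's Lemma D.1, a constant-step version of it, is our starting point. Variable steps are also familiar in perceptron theory; see Bauschke & Tung (2026). What we contribute is a schedule that makes both code length and squared error linear in the column norm.

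The closest matrix results are Lemma 4.6 of Edelman et al. (2022) and the source's Lemma D.2. Both combine a net of norms with scalar covers, and Trauger & Tewari (2024) derive their $(2,1)$-norm bound from the former. The shorter arguments we know prove different statements. Bartlett et al. (2017) control an average over inputs. The direct Maurey argument of Trauger & Tewari for Euclidean inputs assumes an entrywise $\ell_1$ bound. Ledent et al. (2021) control individual output coordinates, and converting that to a Euclidean row bound costs a factor of the width in the entropy. We know of no proof of the decoder theorem other than the source's.

The rest of the argument is inherited. Successive covers and the $2/3$-power allocation across matrices come from Bartlett et al. (2017), and chaining from Dudley (1967). The extended normalizer and the elementary branch estimates come from the source, and we reprove them. We treat that normalizer as a projection, in the spirit of the model of layer normalization used by Edelman et al.

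### 1.2 Notation

Activations are row vectors. We put $\|h\|_\circ=\|h\|_2/\sqrt d$ on $\mathbb R^d$ and $\|H\|_{\infty,\circ}=\max_t\|H_t\|_\circ$. The norm $\|W\|_{2,1}$ adds the Euclidean norms of the columns. On a fixed sample, $\mathcal N_\infty(\mathcal G,\epsilon)$ is the least number of maximum-norm balls of radius $\epsilon$ that cover the evaluation vectors of $\mathcal G$. As in the source, their centers may lie outside $\mathcal G$.

## 2 THE CLASS, THE CODE, AND THE BOUND

### 2.1 Decoder and coefficients

Inputs $X$ and targets $Y$ are sequences of $T$ tokens from a vocabulary of size $V\ge2$. For fixed $\nu>0$ and $\lambda_s\ge0$, the decoder computes

$$H^0_t=E_{X_t},\qquad H^s=H^{s-1}+\lambda_sF_s(\mathcal N(H^{s-1}))\quad(1\le s\le D),\qquad \mathcal N(h)=\frac{h}{\sqrt{\|h\|_\circ^2+\nu}}.$$

Each $F_s$ is an attention or SwiGLU branch. Its weight matrices are called *stages*, and stage $W_j$ belongs to sublayer $s(j)$. Appendix A defines the branches, their ambient norm caps, and the source's constants $\Lambda_s,\ell_j,b_j$.

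The logits are $z_t=\mathcal N(H^D_t)C$. With $\psi(z)=c_{\log}\tanh(z/c_{\log})$, the loss is

$$g_\theta(X,Y)=\frac1T\sum_{t=1}^T\Big[\log\sum_{v=1}^Ve^{\psi(z_{t,v})}-\psi(z_{t,Y_t})\Big]\in[0,B],\qquad B=\log\big(1+(V-1)e^{2c_{\log}}\big).$$

Let $\theta^0=(E^0,(W^0_j)_j,C^0)$ obey the ambient caps. Let $\Theta_{\rm box}$ be the product set of parameters that obey those caps and

$$\max_v\|E_v-E_v^0\|_\circ\le e_E,\qquad \|W_j-W_j^0\|_{2,1}\le R_j^{\rm loc},\qquad \max_v\|C_{\cdot v}-C^0_{\cdot v}\|_2\le e_C.$$

Each embedding row, stage, and readout may carry further constraints that the reference satisfies, such as the source's $\|W_j-W_j^0\|_{\rm op}\le\tau_j$.

Fix floors $c_0,\dots,c_D\ge0$. The hypothesis class $\Theta_{\rm loc}$ is any nonempty subset of $\Theta_{\rm box}$ whose members satisfy $\|H^s_t\|_\circ\ge c_s$ for all $s,t$ on the population support. This allows zero, imposed, or certified floors, as well as tied weights. All these choices are made independently of the sample. Write $\mathcal G_{\rm loc}=\{g_\theta:\theta\in\Theta_{\rm loc}\}$.

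The source's coefficients are

$$\omega_s=(c_s^2+\nu)^{-1/2},\qquad L_s=1+\lambda_s\omega_{s-1}\Lambda_s,\qquad \Pi_s=\prod_{u=s+1}^DL_u,\qquad \Pi_{\rm out}=2r_{\rm out}\sqrt d\,\omega_D,$$

$$A_{\rm loc}=4e_E\Pi_{\rm out}\Pi_0,\qquad w_j=\Pi_{\rm out}\Pi_{s(j)}\lambda_{s(j)}\ell_jb_jR_j^{\rm loc},\qquad w_C=2\sqrt{Vd}\,e_C,$$

$$K_{\rm loc}=\Big(\sum_jw_j^{2/3}+w_C^{2/3}\Big)^{3/2},\qquad P=\sqrt{V_{\rm eff}\,d},\qquad \mathcal L=\log(2k_*)+\log(2NT+1).$$

Here $N$ counts sample sequences, $V_{\rm eff}$ counts their distinct input tokens, and $k_*$ is at least $V$ and at least the number of columns of each stage.

### 2.2 Matrix covers without a net of column norms

**Lemma 2.1 (Odd-number code).** *Let $x_1,\dots,x_n\in\mathbb R^p$ have Euclidean norm at most $b$. Let $\mathcal M$ be a nonempty set of $p\times k$ matrices with $\|W-W^0\|_{2,1}\le R$. For every real $M>0$ there is $\mathcal C\subseteq\mathcal M$ with $|\mathcal C|\le(2kn+1)^M$ such that each $W\in\mathcal M$ has a $W'\in\mathcal C$ with*

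$$\max_i\|x_i(W-W')\|_2\le bR\sqrt{8/M}.\tag{1}$$

*If every column of every $W-W^0$ has norm at most $R/k$, then also*

$$\max_i\|x_i(W-W')\|_\infty\le bR\sqrt{8/(kM)}.\tag{2}$$

*Proof.* If $bR=0$, one center suffices. Otherwise translate and rescale so that $W^0=0$, $b=1$, and $R=M$.

Start with $u$ equal to a column of $W$, of norm $r$. After $m\ge0$ steps, look for $y\in\{\pm x_1,\dots,\pm x_n\}$ with $\langle y,u\rangle\ge\sqrt{2m+1}$. If there is none, stop. Otherwise take the first such $y$ and set

$$u\leftarrow u-\sqrt{2m+1}\;y.$$

Expanding the square shows that $\|u\|_2^2$ falls by at least $2m+1$. Hence $\|u\|_2^2\le r^2-m^2$ after $m$ steps, and the process stops with

$$m\le r,\qquad \langle x_i,u\rangle^2\le\min\{2m+1,\;r^2-m^2\}\le2r\quad\text{for all }i.\tag{3}$$

For the last inequality, use the first entry if $r\ge m+1$, and $(r-m)(r+m)\le2r$ otherwise.

Process the columns in order, recording each step as a letter (column, index $i$, sign). The resulting word has length at most $\|W\|_{2,1}\le M$. Padding with blanks shows that at most $(2kn+1)^M$ words occur. Let $\mathcal C$ contain one member of $\mathcal M$ for each of them.

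Let $U$ be the matrix of final residuals $u$. The word determines $W-U$, because the step sizes within each column are always $\sqrt1,\sqrt3,\dots$. Matrices with the same word therefore satisfy $W-W'=U-U'$. Summing (3) over columns gives $\|x_iU\|_2\le\sqrt{2M}$, and likewise for $U'$, which proves (1). If every column has $r\le M/k$, then (3) gives $\|x_iU\|_\infty,\|x_iU'\|_\infty\le\sqrt{2M/k}$, which proves (2). □

### 2.3 Comparing two networks

Members of $\Theta_{\rm box}$ can violate the floors. Following the source, we therefore normalize $H^s$ from now on by

$$\overline{\mathcal N}_s(h)=\frac{h}{\sqrt{\max\{\|h\|_\circ^2,c_s^2\}+\nu}}.$$

By induction on $s$, this changes no member of $\Theta_{\rm loc}$ on the population support.

**Lemma 2.2 (Direct comparison).** *Run $\theta,\theta'\in\Theta_{\rm box}$ on the same sequence. Let $x'_{j,t}$ and $x'_{C,t}$ be the rows entering stage $j$ and the readout under $\theta'$. Then $\|x'_{j,t}\|_2\le b_j$ and $\|x'_{C,t}\|_2\le\sqrt d$. With*

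$$\eta_E=\max_t\|E_{X_t}-E'_{X_t}\|_\circ,\quad \eta_j=\max_t\|x'_{j,t}(W_j-W_j')\|_2,\quad \eta_C=\max_t\|x'_{C,t}(C-C')\|_\infty,$$

*the losses satisfy*

$$|g_\theta-g_{\theta'}|\le\Pi_{\rm out}\Pi_0\eta_E+\sum_j\Pi_{\rm out}\Pi_{s(j)}\lambda_{s(j)}\ell_j\eta_j+2\eta_C.\tag{4}$$

The proof, in Appendix B, takes one calculation per branch.

### 2.4 Loss entropy and generalization

**Theorem 2.3 (Reference-centered bound).** *For every sample of $N$ sequences in the population support and every $\epsilon>0$,*

$$\log\mathcal N_\infty(\mathcal G_{\rm loc},\epsilon)\le P^2\log(1+A_{\rm loc}/\epsilon)+\frac{32K_{\rm loc}^2\mathcal L}{\epsilon^2}.\tag{5}$$

*Put*

$$\Phi_N=\min\left\{\frac B2,\ \inf_{0<\alpha\le B}\left[2\alpha+\frac{6BP\sqrt{\log(1+A_{\rm loc}/\alpha)}+49K_{\rm loc}\sqrt{\mathcal L}\log(B/\alpha)}{\sqrt N}\right]\right\}.\tag{6}$$

*If the sequences are drawn independently from the population and $0<\delta<1$, then with probability at least $1-\delta$ every $\theta\in\Theta_{\rm loc}$ satisfies*

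$$\mathbb Eg_\theta\le\frac1N\sum_{i=1}^Ng_\theta(X_i,Y_i)+\min\left\{B,\ 2\Phi_N+3B\sqrt{\frac{\log(2/\delta)}{2N}}\right\}.\tag{7}$$

The source's Theorem 2.4 is this statement with $1024$ in place of $32$ in (5), and $(4,12,384)$ in place of $(2,6,49)$ in (6). It follows immediately. No independence within a sequence is assumed.

*Proof of (5).* We build a tree whose leaves are parameters $\theta'\in\Theta_{\rm box}$.

*Embeddings.* If $A_{\rm loc}=0$, take $E'=E^0$, and the first term of (4) vanishes. Otherwise put $\gamma=\epsilon/(2\Pi_{\rm out}\Pi_0)$. For each observed token, take a maximal $\gamma$-separated set of admissible rows in $\|\cdot\|_\circ$. It is a $\gamma$-cover. Comparing the volumes of balls of radii $\gamma/2$ and $e_E+\gamma/2$ bounds its size by

$$(1+2e_E/\gamma)^d=(1+A_{\rm loc}/\epsilon)^d.$$

Keep the unobserved rows at the reference. The resulting tables form the first level of the tree. For each $\theta$, one of them makes the first term of (4) at most $\epsilon/2$.

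*Matrices.* Let $j$ run through the stages in order of evaluation, ending with $j=C$. If $w_j=0$, use the reference matrix; the corresponding term of (4) is at most $w_j=0$. Otherwise, the choices already made determine the $NT$ rows entering matrix $j$ under $\theta'$. Apply Lemma 2.1 to these rows and the admissible set for that matrix, with

$$M_j=32K_{\rm loc}^{4/3}w_j^{2/3}/\epsilon^2.$$

The members of $\mathcal C$ are the children of the current node. For a stage use (1), with $b=b_j$ and $R=R_j^{\rm loc}$. For the readout use (2), with $b=\sqrt d$, $k=V$, and $R=Ve_C$. In both cases, for each $\theta$ some child makes the corresponding term of (4) at most

$$w_j\sqrt{8/M_j}=\frac\epsilon2\Big(\frac{w_j}{K_{\rm loc}}\Big)^{2/3}$$

on every sample sequence. Later choices do not affect this term.

These bounds sum to at most $\epsilon/2$, so every $\theta$ has a leaf within $\epsilon$ in loss. Since $\sum_jM_j=32K_{\rm loc}^2/\epsilon^2$, the number of leaves is at most

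$$(1+A_{\rm loc}/\epsilon)^{P^2}\,(2k_*NT+1)^{32K_{\rm loc}^2/\epsilon^2}.$$

Finally, $\log(2k_*NT+1)\le\mathcal L$. □

Appendix C deduces (7) from (5) by a dyadic sum.

## 3 THE VACUITY THRESHOLD

The source's other headline result, its Theorem 3.2, concerns a scalar objective. Its original proof is already elementary. We include a tangent-line version for completeness.

**Theorem 3.1 (Stage-term threshold).** *Let $\kappa_\star=0.1085\ldots$ be the unique root in $(0,4)$ of $\kappa(1+\log(4/\kappa))=1/2$. For $B>0$, any $U:(0,B]\to[0,\infty)$, and $\kappa\ge\kappa_\star$,*

$$\inf_{0<\alpha\le B}\big[4\alpha+U(\alpha)+B\kappa\log(B/\alpha)\big]\ge B/2.$$

*For $U\equiv0$ and $0<\kappa<\kappa_\star$, the infimum is below $B/2$.*

*Proof.* The function $\kappa(1+\log(4/\kappa))$ has derivative $\log(4/\kappa)$ and increases from $0$ to $4$ on $(0,4)$, so the root exists and is unique. The inequality $x\ge1+\log x$ at $x=4\alpha/(B\kappa_\star)$ reads $4\alpha+B\kappa_\star\log(B/\alpha)\ge B/2$. This gives the first claim. For the second, take $\alpha=B\kappa/4$. □

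**Remark 3.2 (Effect of the smaller constants).** The source's objective has $\kappa=\kappa_N:=384K_{\rm loc}\sqrt{\mathcal L}/(B\sqrt N)$. If $\kappa_N\ge16$, the bracket in (6) is at least $2\alpha+2B\log(B/\alpha)\ge2B$, so our bound is also at its range cap. The values of $\kappa_N$ in the source's Table 4 exceed $10^5$. Those certificates therefore remain vacuous.

## 4 CONCLUDING REMARKS

With a constant step, the perceptron bound gives every column the same accuracy and a code length quadratic in its norm. Adapting the step to each column then requires a separate description of the norms. Under the odd-number schedule, a column's own record of updates determines its steps, so that description is unnecessary. Table 1 lists the resulting changes.

| Task | Source | Present proof |
|---|---|---|
| Matrix cover | scalar cover, Maurey net of norms, radius replacement, columnwise allocation, two selections of admissible centers | one greedy rule, one representative per word |
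| Readout cover | separate columnwise cover | the same code |
| Extended normalizer | radial and angular estimates | projection onto a ball |
| Branch errors | separate input and stage estimates, joined through hybrid networks | one comparison per branch |
| Risk bound | chaining and an entropy integral | chaining, summed directly |
| Entropy constant | $1024$ | $32$ |

Table 1: The two proofs compared. The first row is the substantive simplification. The transport products $\Pi_s$ are the same in both.

## APPENDIX OVERVIEW

Appendix A contains definitions only. Appendix B proves Lemma 2.2, and Appendix C completes the proof of Theorem 2.3.

## A BRANCHES, CAPS, AND STAGE CONSTANTS

As in the source, a normalization gain is absorbed into the matrices that follow it, and all constraints refer to these effective matrices. Caps may vary with the sublayer. The readout cap is $\max_v\|C_{\cdot v}\|_2\le r_{\rm out}$.

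**Attention.** There are $n_h$ heads of width $d_h=d/n_h$, and head $a$ uses key/value group $\mu(a)$. On input $Z$, its queries, keys, and values are $ZA_{Q,a}$, $ZA_{K,\mu(a)}$, and $ZA_{V,\mu(a)}$. The second subscript selects a block of $d_h$ columns.

Fixed position-dependent orthogonal maps act on queries and keys. Scores are their inner products divided by $\sqrt{d_h}$, optionally passed through a fixed 1-Lipschitz function. Each position averages the values with softmax weights over a fixed nonempty visible set. The head outputs are concatenated and multiplied by $W_O$.

The spectral norms of $A_{Q,a},A_{K,\mu},A_{V,\mu},W_O$ are capped by $S_Q,S_K,v_\mu,S_O$. Put

$$\beta_Q=\sqrt{n_h}S_Q,\qquad\beta_K=\sqrt{n_h}S_K,\qquad\beta_V=\sqrt{n_h}\max_\mu v_\mu,\qquad\Sigma_V^2=\sum_av_{\mu(a)}^2,$$

$$\Lambda_s=S_O\big(\Sigma_V+2\sqrt{d_h}\,\beta_Q\beta_K\beta_V\big).$$

**SwiGLU.** The branch is $[\operatorname{swish}(ZA_g)\odot ZA_u]W_d$, where $\operatorname{swish}(x)=x\sigma(x)$ and $\sigma(x)=(1+e^{-x})^{-1}$. The three spectral caps are $S_g,S_u,S_d$. The columns of $A_g$ and $A_u$ have norms at most $C_g$ and $C_u$. Put

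$$\beta_g=\sqrt d\,C_g,\qquad\beta_u=\sqrt d\,C_u,\qquad\kappa_{\rm sw}=1+e^{-1},\qquad\Lambda_s=S_d(\kappa_{\rm sw}\beta_uS_g+\beta_gS_u).$$

| Stage | $b_j$ | $\ell_j$ |
|---|---|---|
| $A_Q$ | $\sqrt d$ | $S_O\beta_K\beta_V/\sqrt{n_h}$ |
| $A_K$ | $\sqrt d$ | $S_O\beta_Q\beta_V$ |
| $A_V$ | $\sqrt d$ | $S_O/\sqrt{d_h}$ |
| $W_O$ | $\sqrt d\,\Sigma_V$ | $1/\sqrt d$ |
| $A_g$ | $\sqrt d$ | $S_d\kappa_{\rm sw}\beta_u/\sqrt d$ |
| $A_u$ | $\sqrt d$ | $S_d\beta_g/\sqrt d$ |
| $W_d$ | $\sqrt d\,\beta_gS_u$ | $1/\sqrt d$ |

Table 2: Stage constants, equal to those in the source's Table 8. The source writes $H,\beta_a,\beta_b$ for our $n_h,\beta_g,\beta_u$.

## B PROOF OF LEMMA 2.2

*Normalization.* Project $\omega_s(h/\sqrt d,\sqrt\nu)\in\mathbb R^{d+1}$ onto the Euclidean unit ball. The first $d$ coordinates of the result are $\overline{\mathcal N}_s(h)/\sqrt d$. Projection onto a closed convex set is 1-Lipschitz. Hence, in $\|\cdot\|_\circ$, the map $\overline{\mathcal N}_s$ is bounded by $1$ and is $\omega_s$-Lipschitz.

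*Input radii.* In either network, normalized rows thus have Euclidean norm at most $\sqrt d$. The queries and keys of head $a$ have norms at most $\sqrt{d_h}\beta_Q$ and $\sqrt{d_h}\beta_K$. Its values, and hence its output, have norm at most $\sqrt d\,v_{\mu(a)}\le\sqrt{d_h}\beta_V$. So the rows entering $W_O$ have norm at most $\sqrt d\,\Sigma_V$. The entries of $ZA_g$ and $ZA_u$ are bounded by $\beta_g$ and $\beta_u$. Since $|\operatorname{swish}(x)|\le|x|$, the rows entering $W_d$ have norm at most $\sqrt d\,\beta_gS_u$.

*Branch inequality.* Let $Z,Z'$ be the normalized inputs to sublayer $s$, and put $\zeta=\|Z-Z'\|_{\infty,\circ}$. We show that

$$\|F_s(Z)-F_s'(Z')\|_{\infty,\circ}\le\Lambda_s\zeta+\sum_{j:s(j)=s}\ell_j\eta_j\tag{8}$$

by applying, at every matrix, the identity

$$xW-x'W'=(x-x')W+x'(W-W').\tag{9}$$

*Attention.* Softmax is 1-Lipschitz from $\ell_\infty$ to $\ell_1$. Indeed, at output $p$ its derivative in direction $u$ has $\ell_1$ norm

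$$\sum_ip_i|u_i-\langle p,u\rangle|\le\Big(\sum_ip_iu_i^2\Big)^{1/2}\le\|u\|_\infty.$$

Fix a position $t$ and let $\xi_a=\|Z_t'(A_{Q,a}-A'_{Q,a})\|_2$, so that $\sum_a\xi_a^2\le\eta_Q^2$. By (9), the query, each key, and each value of head $a$ differ between the networks by at most

$$\sqrt{d_h}\beta_Q\zeta+\xi_a,\qquad\sqrt{d_h}\beta_K\zeta+\eta_K,\qquad\sqrt d\,v_{\mu(a)}\zeta+\eta_V,$$

respectively. The orthogonal maps preserve these bounds. Each score differs by at most $\beta_K$ times the first bound plus $\beta_Q$ times the second. The head outputs therefore differ by at most

$$\sqrt{d_h}\beta_V\big(2\sqrt{d_h}\beta_Q\beta_K\zeta+\beta_K\xi_a+\beta_Q\eta_K\big)+\sqrt d\,v_{\mu(a)}\zeta+\eta_V.$$

Take the Euclidean norm over $a$ and divide by $\sqrt d=\sqrt{n_hd_h}$. By the triangle inequality, the concatenated outputs differ in $\|\cdot\|_\circ$ by at most

$$\big(2\sqrt{d_h}\beta_Q\beta_K\beta_V+\Sigma_V\big)\zeta+\frac{\beta_K\beta_V}{\sqrt{n_h}}\eta_Q+\beta_Q\beta_V\eta_K+\frac{\eta_V}{\sqrt{d_h}}.$$

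Applying (9) at $W_O$ multiplies this by $S_O$ and adds $\eta_O/\sqrt d$. The result is (8).

*SwiGLU.* The derivative of swish satisfies

$$|\sigma(x)+x\sigma(x)(1-\sigma(x))|\le1+|x|e^{-|x|}\le\kappa_{\rm sw}.$$

By (9) and the entrywise bounds above, the rows entering $W_d$ differ in Euclidean norm by at most

$$\kappa_{\rm sw}\beta_u(\sqrt d\,S_g\zeta+\eta_g)+\beta_g(\sqrt d\,S_u\zeta+\eta_u).$$

Multiplying by $S_d$, adding $\eta_d$, and dividing by $\sqrt d$ gives (8).

*Stack and loss.* Put $\rho_s=\|H^s-H'^s\|_{\infty,\circ}$. Then $\rho_0=\eta_E$, and $\zeta\le\omega_{s-1}\rho_{s-1}$ at sublayer $s$. Hence (8) gives

$$\rho_s\le L_s\rho_{s-1}+\lambda_s\sum_{j:s(j)=s}\ell_j\eta_j,\qquad\text{so}\qquad\rho_D\le\Pi_0\eta_E+\sum_j\Pi_{s(j)}\lambda_{s(j)}\ell_j\eta_j.$$

By (9), every logit differs by at most $r_{\rm out}\sqrt d\,\omega_D\rho_D+\eta_C$. The map $\psi$ is 1-Lipschitz. The gradient of cross-entropy is a difference of two probability vectors, so its $\ell_1$ norm is at most $2$. Doubling the logit bound proves (4). □

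## C FROM ENTROPY TO RISK

For $S\subseteq\mathbb R^N$ and independent uniform signs $\sigma_i$, let $\widehat{\mathfrak R}(S)=\mathbb E\sup_{f\in S}N^{-1}\sum_i\sigma_if_i$. We use two textbook results (Mohri et al., 2018, Theorems 3.7 and 3.3).

- **Massart's lemma.** If $S\subseteq[-a,a]^N$ is finite, then $\widehat{\mathfrak R}(S)\le a\sqrt{2\log|S|/N}$.
- **Rademacher risk bound.** Fix a class of $[0,B]$-valued functions, and let $S$ be its set of evaluation vectors on an i.i.d. sample of size $N$. With probability at least $1-\delta$, every member's expectation exceeds its sample mean by at most $2\widehat{\mathfrak R}(S)+3B\sqrt{\log(2/\delta)/(2N)}$.

*Proof of (7).* Let $S$ be the evaluation set of $\mathcal G_{\rm loc}$, and let $h(\epsilon)$ be the right side of (5), which is nonincreasing. Fix $0<\alpha\le B$. Put $\epsilon_m=B2^{-m}$ and $J=\lfloor\log_2(B/\alpha)\rfloor$, so that $\alpha\le\epsilon_J<2\alpha$.

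For $f\in S$, let $f_0=0$, and for $m\ge1$ let $f_m$ be a nearest center in a fixed $\epsilon_m$-cover given by (5). Then

$$f=(f-f_J)+\sum_{m=1}^J(f_m-f_{m-1}),\qquad\|f-f_J\|_\infty<2\alpha.$$

The $m$th increment has maximum norm at most $3\epsilon_m$ and takes at most $e^{2h(\epsilon_m)}$ values. Massart's lemma gives

$$\widehat{\mathfrak R}(S)\le2\alpha+\frac6{\sqrt N}\sum_{m=1}^J\epsilon_m\sqrt{h(\epsilon_m)}\le2\alpha+\frac6{\sqrt N}\Big(BP\sqrt{\log(1+A_{\rm loc}/\alpha)}+JK_{\rm loc}\sqrt{32\mathcal L}\Big).$$

Since $6\sqrt{32}/\log2<49$, this is at most the bracket in (6). Also $\sum_i\sigma_if_i\le B\,|\{i:\sigma_i=1\}|$, so $\widehat{\mathfrak R}(S)\le B/2$. Thus $\widehat{\mathfrak R}(S)\le\Phi_N$ on every sample in the support. The Rademacher risk bound, together with the trivial bound $B$ on the gap, proves (7). □
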